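# The overlap distribution of the directed polymer at criticality in dimension $d\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed polymer on $\mathbb Z^d$, $d\ge3$, with Gaussian disorder, and the number $L$ of space-time points shared by two polymers of length $N$ in the same sample. On the Cayley tree, Monthus and Garel argued from numerical data that the disorder-averaged law of this overlap decays with exponent $3/2$ at the critical temperature. We prove that the corresponding tail exponent holds in every dimension $d\ge 3$: at $\beta_c$, the limiting averaged law satisfies $\overline P(L>\ell)=\ell^{-1/2+o(1)}$. The finite-size behaviour differs from that found on the tree. For $\beta\le\beta_c$, the mean overlap equals $\min\{\log N,(\beta_c-\beta)^{-1/2}\}^{1+o(1)}$. The proof derives the Derrida–Retaux equation from the lattice model and reduces the count of contacts to a persistence problem without drift.

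## I. INTRODUCTION

The directed polymer in a random medium has a freezing transition both on the Cayley tree [2] and on $\mathbb Z^d$ for $d\ge3$. It is an old question how much of the critical behaviour of the first model survives in the second. Monthus and Garel [1] examined it at the critical point itself. One of their observables is the number of bonds common to two polymers in the same sample. From numerical data on the tree and a matching argument, they concluded that its averaged law decays like $\ell^{-3/2}$, up to $\ell$ of order $N$.

In finite dimension, Junk and Lacoin proved that weak disorder holds at $\beta_c$ and found the tail of the limiting partition function [3,4,5]. They also proved a local limit theorem there [6]. Lacoin showed that the transition is smooth [7], and bounds on critical moments appear in [8]. Junk proved that the thermal mean of the overlap is almost surely bounded under a moment condition which fails at $\beta_c$ [9, Corollary 1.11]. To our knowledge, no exponent has been established for the law of the overlap at $\beta_c$, or for its mean near $\beta_c$. Here we determine these exponents for Gaussian disorder.

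The mechanism is as follows. Two polymers meet at a site when the paths through it outweigh the surrounding ones. This requires $V_mV'_m\gtrsim m^{d/2}$ at all intermediate times $m$, where $V_m$ and $V'_m$ are the forward and backward partition functions from that site. Under the tilted law that describes these rare events, $\log V_m$ is asymptotically a jump process in the variable $\log m$. Its jump measure solves the equation that Derrida and Retaux introduced as a toy model of depinning [10]. Criticality forces the mean of $\log V_m$ to be asymptotic to $\frac d4\log m$. The required inequality therefore asks a walk without drift to stay positive. For the toy models themselves, the conserved quantity that we use and a quadratic count of contacts are known [10–13].

Section II defines the model and states the results. Section III gives moment bounds up to logarithmic factors. Section IV describes the large values of the partition function. The mean overlap is computed in Section V and the overlap distribution in Section VI. Section VII concludes, and the Appendix treats the Derrida–Retaux equation.

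## II. MODEL AND OBSERVABLES

### A. Reminder on the directed polymer in dimension $1+d$

Fix $d\ge3$. Let $X$ be the simple random walk on $\mathbb Z^d$, with kernel $P_n(x)$ and transition operators $P_n$. Let $\omega_{t,x}$ be independent standard Gaussian variables, with law $\mathbb P$, and put $\xi_{t,x}=e^{\beta\omega_{t,x}-\beta^2/2}$. The partition function and the overlap are
$$W_N=E_X\prod_{t=1}^N\xi_{t,X_t},\qquad L=\sum_{t=1}^N1\{X_t=X'_t\}.\tag{1}$$
The bracket $\langle\cdot\rangle$ denotes the average over independent polymers $X,X'$ in the same sample. We study
$$\overline P_N(\cdot)=\mathbb E\langle1\{\cdot\}\rangle,\qquad \chi_N(\beta)=\mathbb E\langle L\rangle .$$
Throughout,
$$p=1+\tfrac2d,\qquad q_0=1+\tfrac1d,\qquad s(n)=\tfrac d2\log n .$$

There is $\beta_c\in(0,\infty)$ such that $W_\infty=\lim W_N$ is positive for $\beta<\beta_c$ and zero for $\beta>\beta_c$. We use one result about the critical point.

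**Theorem** (Junk and Lacoin [4, Theorem 2.1 and Corollary 2.5], [5, Theorem 2.1]). *At $\beta=\beta_c$, $W_N$ converges almost surely and in $L^1$ to $W_\infty>0$, and $\mathbb P(W_\infty>u)\asymp u^{-p}$ as $u\to\infty$.*

In particular, at $\beta_c$,
$$\mathbb EW_\infty^{p-1/h}\asymp h\qquad(h\ge d).\tag{2}$$

### B. Results

**Theorem 1.** *Let $d\ge3$, let the disorder be Gaussian and let $\beta=\beta_c$. For every $\eta\in(0,1)$ there is $\ell_0$ such that, for $\ell\ge\ell_0$,*
$$\overline P_N(L>\ell)\le\ell^{-1/2+\eta}\quad\text{for all }N,\qquad \overline P_N(L>\ell)\ge\ell^{-1/2-\eta}\quad\text{if }\ell\le(\log N)^{2-\eta}.$$
*As $N\to\infty$, the law of $L$ converges to a probability law with tail $\ell^{-1/2+o(1)}$.*

**Theorem 2.** *In the same model, let $\beta\le\beta_c$ and $\Sigma=\min\{\log N,(\beta_c-\beta)^{-1/2}\}$. Uniformly as $\Sigma\to\infty$,*
$$\chi_N(\beta)=\Sigma^{1+o(1)}.$$
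*In particular $\chi_N(\beta_c)=(\log N)^{1+o(1)}$, and $\lim_N\chi_N(\beta)=(\beta_c-\beta)^{-1/2+o(1)}$ as $\beta\uparrow\beta_c$.*

### C. Reminder on some standard inequalities

We omit integer parts, and also the shift by one step caused by time reversal. The measure $K_{m,n}f$ is obtained by running the weighted walk from $f$ between times $m$ and $n$. We write $K_T$ for such a kernel with $T$ steps. Factors in a product occupy successive time intervals, from right to left.

Lattice norms are written $|\cdot|_q$, and norms in $L^q(\mathbb P)$ are written $\|\cdot\|_q$. For a kernel $\Delta$ we put $\|\Delta\|_*=\|\,|\Delta\delta_0|_1\|_p$. Given a partition function $W$, let $Y_e$ be the contribution of the paths through the site $e=(t,x)$. Thus $W^r\langle L\rangle=\sum_eW^{r-2}Y_e^2$.

**(F1)** To *switch off* a set of sites is to replace $\xi$ by $1$ there. This is a conditional expectation. So is lowering $\beta$, if $\beta\omega$ is viewed as a Brownian motion at time $\beta^2$. Both operations decrease the mean of convex functions of partition functions. This applies to $y^2w^{q-2}$, which is jointly convex for $1\le q\le2$, and strictly so for $1<q<2$. If $\beta^2$ is varied only at $e$, Gaussian integration by parts gives
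$$\partial_{\beta^2}\mathbb E\Phi(W)=\tfrac12\mathbb E[\Phi''(W)Y_e^2].\tag{3}$$

**(F2)** Let $\Delta$ be a kernel with translation-invariant law. Among probability measures $\nu$, a convex translation-invariant functional of $\Delta\nu$ has its largest mean at $\nu=\delta_0$. Dually, let $Z=\sum_x|\Delta(x,0)|$, let $\Phi$ be convex and increasing with $\Phi(0)=0$, and let $G_y\ge0$ be jointly stationary with $\Delta$. Jensen's inequality at $y$, followed by a translation, gives
$$\sum_y\mathbb E[G_y\Phi(|\Delta f(y)|)]\le\sum_x\mathbb E[G_0\Phi(Z|f(x)|)].\tag{4}$$

**(F3)** If $W'$ is obtained from $W$ by switching off a set $I$, the von Bahr–Esseen inequality [14] gives
$$\mathbb E|W-W'|^q\lesssim\sum_{e\in I}\mathbb EY_e^q\qquad(1\le q\le2).\tag{5}$$

**(F4)** If a partition function has $\mathbb EW=1$ and $\mathbb EW^{q_0}\le e^b$ with $b\ge1$, then
$$\mathbb P(W<e^{-x})\le e^{-cx^2/b}\qquad(x\ge Cb).\tag{6}$$
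The argument follows [15]. Since $\log W$ is convex in $\omega$, Ehrhard's inequality says that the Gaussian quantile of $\mathbb P(\log W\le x)$ is concave in $x$. It is at most $C\sqrt b$ at $x=-\log2$, by Paley–Zygmund. It is at least $2C\sqrt b$ at $x=C'b$, by Markov. Concavity gives (6). We combine this with Harris' inequality: an increasing and a decreasing function of $\omega$ are negatively correlated.

**(F5)** Let $q\in[q_0,p]$, let $(Z_i)$ be a nonnegative martingale from $1$ with final value $Z$, and let $v=\mathbb EZ^q-1$. Convexity and Doob's inequality give
$$\mathbb E[1+Z^q;\ \sup_i|Z_i-1|>\tfrac12]\lesssim v,$$
and $\|Z-1\|_q\lesssim v^{1/2}$ if $v\le1$.

## III. BOUNDS UP TO LOGARITHMIC FACTORS AT CRITICALITY

Until Section V C we take $\beta=\beta_c$. Let $W_{m,n}$ be $W_n$ with the times up to $m$ switched off. Put
$$\rho_q(m,n)=\mathbb EW_{m,n}^q,\qquad\rho=\rho_p,\qquad\varphi_n=\mathbb EW_n^p .$$

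### A. Point-to-point moments

**Lemma 1.** *Let $q\in[q_0,p]$ with $(p-q)s(n)=O(1)$. Then $t\,\mathbb E|K_t\delta_0|_q^q\lesssim(\mathbb EW_n^q)^C$ for $t\le n$.*

*Proof.* Write $u_t=K_t\delta_0$ and $w=\mathbb EW_n^q$. Let $A=\max_{t\le n}t\,\mathbb E|u_t|_q^q$ be attained at $T$, which we may assume large. Note that $t^{-d(q-1)/2}\asymp1/t$ for $t\le n$.

Fix $1\le a\le T/100$, put $b=\sqrt{aT}$, and use the Hilbert norm $|f|_H=|P_af|_2/|P_a\delta_0|_2$. Reveal the sites one at a time in chronological order. Then $u_m-P_bu_{m-b}$ is a sum of martingale increments whose $H$-norms are at most the absolute increments of $W$.

There are of order $T/b$ disjoint intervals $(m-b,m]$ in $(T/4,T/2]$. By Burkholder's inequalities and the concavity of $x^{q/2}$, one of them satisfies $\mathbb E|u_m-P_bu_{m-b}|_H^q\lesssim(b/T)^{q/2}w$. Also $|P_bf|_H\lesssim(a/b)^{d/4}|f|_1$. Hence $\mathbb E|u_m|_H^q\lesssim(a/T)^{q/4}w$. Using $|f|_q^q\le|f|_1^{2-q}|f|_2^{2(q-1)}$ and Hölder's inequality,
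$$\mathbb E|P_au_m|_q^q\lesssim a^{-1}(a/T)^cw,\qquad c=(q_0-1)/2 .$$

Take $a=\lceil T/D\rceil$ with $D\ge200$, and switch off the $a-1$ layers after time $m$. By (4) for the remaining kernel and (5) for the error,
$$A\lesssim w^2D^{1-c}+A^2/D .$$
Choosing for $D$ a large multiple of $A$ gives $A^c\lesssim w^2$. ∎

### B. Rare blocks

Let $B$ be the set of even sites of $[-4N,4N]^d$, and let $M_t=|K_t1_B|_1$. Define
$$J_N(h)=N^{-d-1}\mathbb E[M_{2N}^p;M_{2N}>e^h],\qquad \mathcal G_N=\sup_\nu\sum_{t=0}^{2N}\mathbb E\Big[|K_t\nu|_p^p;\ \max_{t'\le t}|K_{t'}\nu|_1\le2\Big],$$
where $\nu$ ranges over probability measures.

**Lemma 2.** *Let $N$ be large, $h\ge8s(N)$, $q=p-1/h$ and $s(m)=h/4$. Then*
$$\mathbb E[W_N^p;W_N>e^{h+3}]\lesssim\mathcal G_NJ_N(h),\tag{7}$$
$$J_N(h)-J_N(2h)\lesssim\frac{\rho_q(m,\infty)}{h\,\rho_q(N^2,\infty)}\le\frac1h.\tag{8}$$

*Proof.* For $N<t\le2N$, of order $N^d$ coordinates of $K_t1_B$ dominate $W_N$ in convex order. Testing with $(w-e^{h+2})_+^p$ bounds the left side of (7) by
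$$CN^{-d-1}\sum_{t\le2N}\mathbb E[|K_t1_B|_p^p;M_t>e^{h+2}].$$
Let $\tau_k$ be the first time that $M_t>2^k$. The times in $[\tau_k,\tau_{k+1})$ contribute at most $2^{(k+1)p}\mathcal G_N\mathbb P(\tau_k\le2N)$ to the sum. By Doob's inequality, $\mathbb P(\tau_k\le2N)\le2^{1-k}\mathbb E[M_{2N};M_{2N}>2^{k-1}]$. Summing over $2^{k+1}>e^{h+2}$ proves (7). This argument works for any $\beta$.

For (8), consider the disjoint blocks $(t,t+2N]\times(x+[-6N,6N]^d)$, with $t\in4N\mathbb Z\cap[m,m^2]$, $x\in14N\mathbb Z^d$ and $|x|\le\sqrt t$. Build $W_{m,\infty}$ by switching sites on from late to early times, each block in one step. Let $W$ and $W'$ be the values before and after such a step, and let $M$ be the block's copy of $M_{2N}$. Since $W$ is independent of $M$, convexity gives
$$\mathbb EW'^q-\mathbb EW^q\gtrsim\mathbb E[W'^q;W'\ge2W]\ge\mathbb E[W'^q;M>e^h]-2^q\,\mathbb P(M>e^h)\rho_q(m,\infty).$$

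We have $W'\gtrsim t^{-d/2}MW^\nu$, where $W^\nu$ is the infinite partition function started from the normalized output $\nu$ of the block. Gaussian bounds show that $P_{N^2}\delta_0$ is at most a constant times a mixture of translates of $P_{N^2}\nu$. So, given the block, $W^\nu$ has $q$-th moment at least $c\rho_q(N^2,\infty)$. Because $t^{-d/2}e^h\ge e^{h/2}$, the subtracted term can be absorbed. Each block therefore adds at least
$$c\,t^{-dq/2}\rho_q(N^2,\infty)\,\mathbb E[M^q;M>e^h].$$
The sum of $t^{-dq/2}$ over the blocks is at least $chN^{-d-1}$. This proves (8). ∎

Write $s=s(N)$. Lemma 1 with $q=p-1/s$ and (2) give $\mathcal G_N\le s^C$. Summing (8) over dyadic heights gives $J_N(h)\lesssim1/h$. By (2), $\mathbb E[W_N^p;W_N\le e^h]\lesssim h$. Hence, for large $N$,
$$\varphi_N\le s^C,\qquad\mathbb E[W_N^p;W_N>e^h]\le s^C/h.\tag{9}$$
Lemma 1 now gives a polylogarithmic bound at $q=p$ as well.

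### C. Cutting the time axis

From now on $S$ is a large parameter, and times are at most $e^{CS}$ unless stated otherwise. Put
$$\Lambda=e^{(\log S)^2},\qquad\lambda=e^{-(\log S)^{2/3}}.$$
A quantity is *negligible* if it is $O(S^{-k})$ for every $k$. The statements below remain true if $\Lambda$ is replaced by $\Lambda^C$ with bounded $C\ge1$.

**Lemma 3.**

(a) *If $\mathbb P(\mathcal B)\le\exp(-c\Lambda^{1/2})$, then $\mathbb E[W_N^p;\mathcal B]$ is negligible. The paths that leave the ball of radius $\sqrt n\Lambda^{1/4}$ before time $n$ contribute negligibly to $W_N$ in $L^p$.*

(b) *A* thin gap *for $K_n$ is a time interval of length $O(T/\Lambda)$ at distance at least $T$ from $0$ and $n$. Switching it off changes $K_n$ by a kernel $\Delta$ for which $\|\Delta\|_*$ and $n\,\mathbb E|\Delta\delta_0|_q^q$ are negligible, if $0\le p-q=O(1/S)$. For the total mass, the distance to $n$ is irrelevant. This also holds if other sites are already switched off.*

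(c) *Let $m<n<N/\Lambda$. Switching off $(n,n\Lambda]$ turns $W_{m,N}$ into $W_{m,n}W_{n\Lambda,N}$, with an error negligible in $L^p$. For $q\in[q_0,p]$, up to negligible errors,*
$$\rho_q(m,n)\rho_q(n\Lambda,N)\le\rho_q(m,N)\le\rho_q(m,n)\rho_q(n/\Lambda,N).\tag{10}$$
*For $q<p$ and $q'=\max(q,p-1/S)$, there is a negligible $\epsilon_S$ such that*
$$\|W_{m,\infty}\|_q\le\|W_{m,n}\|_q\|W_{n/\Lambda,\infty}\|_q+\epsilon_S\|W_\infty\|_{q'}.\tag{11}$$

*Proof.* For (a), use (9) with $h=\Lambda^{1/4}$. The excluded paths have mean weight at most $\exp(-c\Lambda^{1/2})$, so Markov's inequality applies.

For (b), inequality (5) and Lemma 1 give $n\,\mathbb E|\Delta\delta_0|_q^q\le S^C/\Lambda$, and similarly for the total mass. Passing from $|\cdot|_p^p$ to $|\cdot|_1^p$ inside the ball of (a) costs only $Cn\Lambda^{1/2}$.

For (c), note that $P_{n\Lambda-n}\delta_z$ is within $C\Lambda^{-1/4}$ of $P_{n\Lambda}\delta_0$ in $\ell^1$, for each accessible $z$ in that ball. This gives the product form and, by (F1), the lower bound. For the upper bounds, insert a thin gap after time $n$ and use (F2). ∎

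## IV. LARGE VALUES OF THE PARTITION FUNCTION AT CRITICALITY

### A. The effect of one layer of disorder

Let $Z_N(y)$ be the partition function of length $N$ from $(0,y)$, multiplied by a weight at $(0,y)$ with variance parameter $\vartheta\beta^2$. Here $\vartheta$ is one auxiliary uniform variable on $[0,1]$, on which we condition when using (F4). Define
$$M_{b,N}=\sum_{y\text{ even},\,|y|\le\sqrt b}Z_N(y),\qquad H_q(b,N)=\mathbb E[Z_N(0)^2M_{b,N}^{q-2}].$$
The function $H_q$ decreases in $b$ and increases in $N$. By (3), the increment $I_n=\rho_q(n-1,n+N)-\rho_q(n,n+N)$ equals
$$I_n=\frac{\beta^2q(q-1)}2\sum_xP_n(x)^2\,\mathbb E\Big[Z_N(0)^2\Big(\sum_yP_n(x+y)Z_N(y)\Big)^{q-2}\Big].\tag{12}$$
It increases with $N$. Therefore
$$\rho_q(m,N)-\rho_q(m',N)\le\sum_{m<n\le m'}I_n,\tag{13}$$
and Lemma 3(b) gives equality up to a negligible error when $m'\le N/\Lambda$.

**Lemma 4.** *Let $\log n$ and $\log m$ be of order $S$. There is $c_*>0$ such that the following hold up to negligible errors. If $q=p-\kappa/S$ with $\kappa\ge0$ fixed, $H_\pm=H_q(n\Lambda^{\pm1},N)$ and $\varepsilon>0$, then*
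$$\max\{cH_+,\ (c_*-\varepsilon)H_--C_\varepsilon(H_--H_+)\}\le n^{d(q-1)/2}I_n\le(c_*+\varepsilon)H_-.\tag{14}$$
*For every $q\in[q_0,p)$,*
$$\rho_q(m,N)-1\lesssim\frac{\lambda^{q-p}}{p-q}H_p(m/\Lambda,N).\tag{15}$$

*Proof.* The terms of (12) with $|x|>\sqrt n\Lambda^{1/4}$ are negligible. For the others, the ratio $P_n(x+y)/P_n(x)$ is $1+o(1)$ on the even sites with $|y|\le\sqrt{n/\Lambda}$. Since $n^{d(q-1)/2}\sum_xP_n(x)^q$ converges, this gives the upper bound in (14) and defines $c_*$.

For the lower bounds keep only $|x|\le r\sqrt n$, with $r$ fixed. The ratio is then at most $C_r$, and the sites $|y|>\sqrt{n\Lambda}$ have negligible total weight. With $M_\pm=M_{n\Lambda^{\pm1},N}$, use
$$(M_-+C_r(M_+-M_-))^{q-2}\ge\max\{(C_rM_+)^{q-2},\ M_-^{q-2}-C_r(M_-^{q-2}-M_+^{q-2})\}.$$

For (15), call $W$ the inner sum in (12). The summand is at most $(P_n(x)Z_N(0))^pW^{q-p}$, so by (F4) the event $W<\lambda$ contributes negligibly. Otherwise $W\gtrsim P_n(x)M+\lambda$, where $M=M_{m/\Lambda,N}$. There are $O(y^{-p})$ pairs $(n,x)$ with $P_n(x)>y$, so
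$$\sum_{n,x}P_n(x)^2(P_n(x)M+\lambda)^{q-2}\lesssim\frac{\lambda^{q-p}M^{p-2}}{p-q}.\qquad∎$$

### B. The limit equation

Let $S\to\infty$ along a sequence, and put $n_t=e^{2tS/d}$. Assume for now that $\rho(n_1,n_2)$ stays bounded. Pass to a subsequence along which
$$\rho_{p-\kappa/S}(n_t,n_u)\to\varrho_\kappa(t,u)\in[1,\infty]$$
for all rational $t<u$ and rational $\kappa\ge0$. Let $T_*=\sup\{u:\varrho_0(1,u)<\infty\}\ge2$.

**Proposition 5.** *For $1<t<u<T_*$ the limit exists and has the form*
$$\varrho_\kappa(t,u)=\exp\int_t^uG_\tau(\kappa)\,d\tau,\qquad G_t(\kappa)=\int e^{-\kappa a}r_t(da),$$
*with finite measures $r_t$ on $[0,\infty)$. The function $\varrho_0(\cdot,u)$ is convex, and $\int a\,r_t(da)$ is bounded by a constant depending only on $d$. For $f\in C^1$ with $f(0)=0$ and $f'$ convergent at infinity, in the sense of distributions,*
$$\frac d{dt}\int f\,dr_t=\iint f(a+b)\,r_t(da)r_t(db)-\int f'\,dr_t.\tag{16}$$

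Equation (16) is the weak form of the Derrida–Retaux equation $\partial_tr=\partial_ar+r*r$.

*Proof.* **Step 1: regularity.** The bound $cH_+$ in (14), with (13) and the monotonicity of $H$, shows that $SH_q(n_t,n_u)$ is locally bounded. By the upper bound in (14), $\varrho_\kappa(t,u)$ is locally Lipschitz in $t$ and equals $1+O(u-t)$. By (10) it is multiplicative, which defines $G$. Put
$$\Psi_{t,u}=\frac{2c_*S}dZ_{n_u}(0)^2M_{n_t,n_u}^{p-2},\qquad\zeta_u=S^{-1}\log Z_{n_u}(0).$$

Since $Z^2M^{p-2}=Z^p(Z/M)^{2-p}$, the event $M>\Lambda Z$ has negligible weight. We may thus exchange $M^{-\kappa/S}$ and $e^{-\kappa\zeta_u}$. By (F4), $\zeta_u\ge t-o(1)$ outside a set of negligible weight. The differences $H_--H_+$ telescope when (14) is summed. Hence
$$\mathbb E[\Psi_{t,u}e^{-\kappa\zeta_u}]\to e^{-\kappa t}G_t(\kappa)\varrho_\kappa(t,u).\tag{17}$$

The right side is nonincreasing in $t$, and (17) holds at its continuity points. We use only such values of $t$. This gives the convexity and shows that $G_t(\kappa)$ has locally bounded variation. As $u\downarrow t$, the limiting weighted laws of $\zeta_u-t$ converge to a measure $r_t$ on $[0,\infty]$ with Laplace transform $G_t$.

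**Step 2: extending the length.** Let $t<u<w$, where $w$ may exceed $T_*$, and let $U=W_{n_u\Lambda,n_w}$. Switch off $(n_u,n_u\Lambda]$. As in Lemma 3(c), $Z_{n_w}(0)$ and $M_{n_t,n_w}$ become their values at length $n_u$ multiplied by $U+e_1$ and $U+e_2$. Given the past, the $e_i$ are negligible in $L^p$, except on a set of negligible weight. By (F1), for any event $\mathcal B$ determined by time $n_u$,
$$\mathbb E[\Psi_{t,w};\mathcal B]\ge(1-o(1))\,\mathbb EU^p\,\mathbb E[\Psi_{t,u};\mathcal B]-o(1).\tag{18}$$

If $w<T_*$, then (17) shows that this use of Jensen's inequality is asymptotically sharp. The function $z^2m^{p-2}$ is strictly convex and homogeneous in each variable. So the ratios of $Z_{n_w}(0)$ and $M_{n_t,n_w}$ to their conditional means tend to $1$ in the weighted measure. Since the total weights agree in the limit,
$$\mathbb E|\Psi_{t,w}-\Psi_{t,u}U^p|\to0,\qquad\zeta_w-\zeta_u-S^{-1}\log U\to0\ \text{ in weighted measure}.\tag{19}$$

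**Step 3: a high peak remains dominant in a larger ball.** For $u<v<t'<w$ and $\varepsilon>0$, we claim that
$$\mathbb E[\Psi_{v,w}-\Psi_{t',w};\ \zeta_u>t'+\varepsilon]\ \text{ is negligible}.\tag{20}$$
Write $Z=Z_{n_w}(0)$ and $D=M_{n_{t'},n_w}-M_{n_v,n_w}$. It suffices to bound $\mathbb E[Z^p;D>Z/\Lambda,\ \zeta_u>t'+\varepsilon]$.

Consider the cylinder of duration $n_u$ and radius $\sqrt{n_u}\Lambda^{1/4}$. By Lemma 3(a), we may replace the last event by the event $\mathcal B$ that the paths from $0$ inside this cylinder have weight above $e^{(t'+\varepsilon)S}/2$. We may likewise replace $D$ by $D'+1$, where $D'$ counts the paths avoiding the cylinder. These two objects are independent, which gives the bound
$$\Lambda^p\,\mathbb E(D'+1)^p\,\mathbb P(\mathcal B)\le\Lambda^pS^Ce^{-p\varepsilon S}.$$

**Step 4: the first moment.** Fix $t$, $x_0$ and $\varepsilon$. If $t<u<v<T$ are close enough to $t$, then (17) and (19) give
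$$\liminf\mathbb E[\Psi_{v,T};\zeta_u>t+x]\ge r_t((x+\varepsilon,\infty])-\varepsilon\qquad(0\le x\le x_0).$$
Extend the length from $T$ to $w=t+x_0+1$ by (18), and enlarge the ball by (20). For $T<t'<t+x_0-\varepsilon$ this yields
$$\mathbb E\Psi_{t',w}\ge\rho(n_T\Lambda,n_w)\big(r_t((t'-t+2\varepsilon,\infty])-\varepsilon-o(1)\big).$$
By (13) and (14), the integral of the left side over $t'$ is at most $C\rho(n_T\Lambda,n_w)$. Let $\varepsilon\to0$, $T\downarrow t$ and $x_0\to\infty$. We obtain $\int a\,dr_t\le C$. In particular $r_t$ has no mass at infinity.

**Step 5: the equation.** Let $t'=t+\delta$ with $\delta$ rational, let $w\in(t',t'+\delta)$, and put $D=\Psi_{t,w}-\Psi_{t',w}\ge0$. Take $t<u<v$ with $v\downarrow t$. The mean of $\Psi_{t,w}-\Psi_{v,w}$ then vanishes in the limit. By (20), $D$ is therefore carried by $t-o(1)\le\zeta_u\le t+2\delta$.

By (17), that event has limiting $\Psi_{t,u}$-weight at most $CG_t(1/\delta)$. Moreover $\lim\mathbb E[U^p|U^{-\kappa/S}-1|]=O(\delta)$. Since $D\le\Psi_{t,w}$, (19) gives
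$$\lim\big|\mathbb E[De^{-\kappa(\zeta_w-t)}]-\mathbb ED\big|\lesssim\delta\big(\lim\mathbb ED+G_t(1/\delta)\big).$$
As $w\downarrow t'$, the first expectation has limit $G_t(\kappa)\varrho_\kappa(t,t')-e^{-\kappa\delta}G_{t'}(\kappa)$, by (17). The second has the same form with $\kappa=0$.

Sum over a grid of mesh $\delta$ in a compact interval. By (15), $\int G_t(1/\delta)\,dt=O(\delta)$ there, so for a suitable origin of the grid the total error is $O(\delta)$. Letting $\delta\to0$,
$$\partial_t\big(G_t(0)-G_t(\kappa)\big)=G_t(0)^2-G_t(\kappa)^2-\kappa G_t(\kappa).$$
This is (16) for $f=1-e^{-\kappa a}$. Dividing by $\kappa\to0$ gives it for $f=a$. The general case follows from Step 4 by uniform approximation of $f'$ with exponentials. ∎

### C. Absence of blow-up

**Proposition 6.** *The sequence $\rho(n,n^2)$ is bounded. Every sequence $S\to\infty$ has a subsequence for which Proposition 5 holds on $0<t<u<\infty$.*

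*Proof.* In the setting of Proposition 5, the Appendix gives $G_t(0)\le C_0/(t-1)$, with $C_0$ depending only on $d$.

Suppose that $T_*<\infty$. Put $R(t)=\rho(n_t,n_{T_*+1})$, and take $t$ close to $T_*$ with $t+4\varepsilon<T_*$. By (10), $R(t)-R(t+\varepsilon)\lesssim\varepsilon R(t+3\varepsilon)$. By (14) and the monotonicity of $H$, later slopes of $R$ are at most a constant times this slope. Hence $R(t')\ge R(t)/3$ for some fixed $t'>T_*$. Then (10) bounds $\rho(n_t,n_{t'}/\Lambda)$, and so also $\rho(n_1,n_{t'}/\Lambda)$. This contradiction shows that $T_*=\infty$.

It follows that $\varrho_0(t,2t)\le3^{C_0}$ for $t\ge2$. Fix a large $C_1>3^{C_0}$, and call $S$ good if $\rho(n_1,n_2)\le C_1$. By a subsequence argument, if $S$ is good and large, then all of $[2S,4S]$ is good. Arbitrarily large good values exist, since otherwise (10) with $m=0$ would make $\varphi$ grow faster than (9) allows. So all large $S$ are good. ∎

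By (13) and (14), $H_p(b,N)\lesssim1/S$ whenever $\log b\asymp\log N\asymp S$. Hence
$$\rho(m,m\Lambda^C)-1\lesssim(\log S)^2/S\qquad(\log m\asymp S).\tag{21}$$
Next iterate (11), replacing $m$ by $m^2/\Lambda$ at each step, and bound each factor by (15). Since $\rho_q(m,\infty)\to1$ as $m\to\infty$ for $q<p$, we get, with $s=s(n)$,
$$\rho_{p-1/(4s)}(n,\infty)\lesssim1,\qquad\rho_{q_0}(n,\infty)-1\le s^{-1+o(1)}.\tag{22}$$

### D. Smoothed kernels

**Lemma 7.** *If $\log T\asymp S$ and $a,b\ge T/\Lambda^C$, then for large $S$,*
$$\|P_b(K_T-P_T)P_a\|_*\le S^{-1/5},\tag{23}$$
$$\mathbb E|P_bK_TP_a\delta_0|_q^q\lesssim1/T\qquad(0\le p-q=O(1/S)).\tag{24}$$

*Proof.* Let $b'=bS^{1/(10d)}$, and suppose first that $T\le2b'$. By (F2) we may assume $a\le b'$. Put $v=(K_T-P_T)P_a\delta_0$. For deterministic $|g|\le1$, the martingale increments of $v(g)$ are dominated by those of $v(1)$. Burkholder's inequalities, (F5) and (21) give $\|v(g)\|_p\le S^{-1/3}$.

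Apply this to each coordinate of $P_bv$ in the ball of radius $\sqrt{b'}\log S$. Outside the ball, the mass of $|P_bv|$ is at most $v(g)$ for one such $g$, plus a negligible heat kernel tail. The total is at most $S^{-1/4}$.

If $T>2b'$, insert a thin gap of length $b/\Lambda$ before the last $b'$ layers. By the case just treated, those layers can be switched off at cost $O(S^{-1/4})$. The final smoothing now exceeds $b'$. After $O(\log S)$ repetitions we obtain (23).

For (24), let $e_T$ be $T^{1/p}$ times the $L^p(\ell^p)$ norm in question. Insert a thin gap in the middle and share it between the two halves. By (23), the first half produces a heat kernel plus an error of $\ell^1$ size $S^{-1/5}$. Apply (4) to the heat kernel and Minkowski's inequality to the error. This gives $e_T\lesssim1+S^{-1/5}e_{T/2}$, where $e_{T/2}$ refers to a kernel of the same kind. A bounded number of iterations removes the factor $S^C$ of Lemma 1. Hölder's inequality gives the other values of $q$. ∎

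### E. The tilted law of $\log W$

The *tilted law* of a partition function $W$ is $W^p\,d\mathbb P/\mathbb EW^p$.

**Proposition 8.** *We have $\varphi_N\asymp s(N)$ and*
$$\mathbb E[W_N^p;W_N>e^h]\lesssim\varphi_N\,(s(N)/h)^2.\tag{25}$$
*For fixed $0<t<u$, the variables $S^{-1}\log W_{n_t,n_u}$ are uniformly integrable under their tilted laws, and their means tend to $(u-t)/2$. They exceed any fixed level with probability bounded away from zero. The same holds with $n_t$ replaced by $n_t\Lambda^{\pm C}$.*

*Proof.* Write $s=s(N)$. The bound $\varphi_N\gtrsim s$ follows from (2), (11) and (22).

In the $t$-th term of $\mathcal G_N$, insert thin gaps at $t/4$ and $3t/4$. The mass before the first gap is at most $2$, so (24) and (4) bound the term by $C\varphi_t/t$. Since $\varphi_{2N}\lesssim\varphi_N$ by (10) and (21), we get $\mathcal G_N\lesssim s\varphi_N$. Then (7) and (8) give $\varphi_N\lesssim h+s\varphi_N/h$. Taking for $h$ a large multiple of $s$ proves $\varphi_N\lesssim s$.

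Now (2) and (11) give $\rho_{p-1/h}(N^2,\infty)\gtrsim h/s$. With (22), inequality (8) improves to $J_N(h)\lesssim s/h^2$. This proves (25).

Let $m=n_t$ and $N=n_u$. By Lemma 3(c), $W_{m/\Lambda}W_{m,N}$ is negligibly close to a conditional expectation of $W_N$. Test with $(w-e^{h-1})_+^p$ and use (25). The tilted probability that $\log W_{m,N}>h$ is then at most $C(S/h)^2$ plus a negligible term. It is also at most $CS^3/h^2$, by (F1). The lower tail is at most $e^{-ph}$. Uniform integrability follows.

By Proposition 5, each limit law is compound Poisson with jump measure $\int_t^ur_\tau\,d\tau$. Let $A_\tau=\int a\,dr_\tau$. By the Appendix, $(2A_\tau-1)/\varrho_0(t,\tau)^2$ is constant in $\tau$. Now $A_\tau$ is bounded, while $\varrho_0(t,\tau)\asymp\tau/t$ by (10) and $\varphi\asymp s$. The constant is therefore zero, and
$$A_\tau=\tfrac12 .$$
This gives the mean. It also shows that every limit law has unbounded support, and compactness gives the uniform lower bound. ∎

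## V. MEAN OVERLAP AT AND NEAR CRITICALITY

### A. A persistence estimate

**Lemma 9.** *Let $s_j=s_0(1+\delta)^j$ and $\zeta_j=\zeta_0+\Delta_1+\dots+\Delta_j$, with independent terms and $\zeta_0\ge10s_0$. Suppose that*
$$\Delta_j\ge-\delta^2s_j,\qquad|E\Delta_j-(s_j-s_{j-1})|\le\delta^2s_j,\qquad P(\zeta_j\ge2s_j)\ge c_0 .$$
*Let $|\theta|\le3\delta$, and let $u_J$ be the probability that $\zeta_j\ge(1+\theta)s_j$ for all $j\le J$. For small $\delta$, with constants depending only on $c_0$,*
$$u_J\lesssim\frac{E\zeta_0}{s_J}\Big(\frac{s_J}{s_0}\Big)^{C\delta},\qquad\text{and}\qquad u_J\gtrsim\frac{s_0}b\Big(\frac{s_J}{s_0}\Big)^{-C\delta}\ \text{ if }\zeta_J\le b\text{ surely}.$$

*Proof.* Let $a_j=\zeta_j-(1+\theta)s_j$, and let $e_j$ be its expectation on survival up to $j$. Survival is increasing, so Harris' inequality gives $e_j\ge c_0s_ju_j/2$. Killing removes only negative values. Hence
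$$e_{j+1}\ge e_j-C\delta^2s_ju_j\ge(1-C\delta^2)e_j .$$
On survival up to $j$ we have $a_{j+1}+2\delta s_{j+1}\ge0$. So $e'_j=e_j+2\delta s_ju_j$ satisfies $e'_{j+1}\le(1+C\delta^2)e'_j$. Iterate both inequalities. ∎

Fix small $\eta,\delta>0$. From here on, $s_0=S^\eta$, the times $n_j$ are defined by $s(n_j)=s_j$, and $J$ is the first index with $s_J\ge S/2$.

Each $\Delta_j$ will be the sum of two independent tilted copies of $\log W_{n_{j-1}\Lambda^{\pm1},n_j}$. By Proposition 8, the hypotheses of Lemma 9 hold for large $S$, after discarding a negligible lower tail. The constant $c_0$ does not depend on $\delta$, because the increments between $s_j/2$ and $s_j$ have the same limit laws as a single increment over that range. By (10), (21) and Proposition 8,
$$\prod_{j=1}^J\rho(n_{j-1}\Lambda^{\pm1},n_j)=S^{1-\eta+o(1)}.\tag{26}$$

### B. Upper bound

**Lemma 10.** *Let $s(m)\asymp S$.*

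(a) *Put $k=\lceil\log S\rceil$ and $m_i=m\Lambda^{i-k-1}$. Let $\pi_i$ be the restriction of $P_{m_i}(\cdot)$ to $|z|\le\sqrt{m_i}\log S$. There is a random measure $\mathcal E$, with total mass negligible in $L^p$, such that*
$$K_{0,m}\delta_0\le\Lambda W_m\sum_{i=1}^kK_{m_i,m}\pi_i+\mathcal E .$$

(b) *If $|z|\le2\sqrt m\log S$ has the right parity, then $K_{0,m}(0,z)\ge m^{-d/2}e^{-S^{3/4}}$ with probability at least $1-e^{-S^{5/4}}$.*

*Proof.* (a) Insert thin gaps of half-length $m_i/\Lambda$ around $m_0,\dots,m_k$. Let $T_i$ be the resulting kernel from $m_{i-1}$ to $m_i$. Let $\nu_0$ be the measure at time $m_0$, and define
$$\nu_i=(T_i\nu_{i-1}-|\nu_{i-1}|_1\pi_i)_+ .$$
At each step discard the part outside radius $\sqrt{m_i}\Lambda^{1/4}$, which is negligible by Lemma 3(a). By (23), the $L^p$ norm of $|\nu_i|_1$ contracts by $2S^{-1/5}$ at each step. Thus $\nu_k$ is negligible.

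Restoring the thin gaps gives the claim with $|\nu_{i-1}|_1$ in place of $\Lambda W_m$. The gap next to $m_i$ can be restored because $\pi_i\le P_{m_i}\delta_0$. The event that some $|\nu_{i-1}|_1$ exceeds $\Lambda W_m$ has $W_m^p$-weight at most $k\Lambda^{-p}\varphi_m$. On that event take $\mathcal E=K_{0,m}\delta_0$.

(b) Let $f_m(z)=\|K_{0,m}(0,z)\|_{q_0}$. Lemma 1 gives $|f_m|_p\le S^Cm^{-1/p}$. Interpolation with the first moment controls $|z|>S\sqrt m$, so $|f_m|_1\le S^C$. By Minkowski's inequality, $f_{m+m'}\le f_m*f_{m'}$. Young's inequality with $d+2$ factors then gives $f_m\le S^Cm^{-d/2}$. Apply (6) with $b=C(\log S)^2$. ∎

**Proposition 11.** *Let $s(n)=S$, and sum over the sites $e=(t,x)$ with $n<t\le n^2$. Uniformly in $N\ge n^2$,*
$$\sum_e\mathbb E[W_N^{q_0-2}Y_e^2]\le S^{1+o(1)},\qquad\sum_e\mathbb E[W_{n,n^2}^{p-2}Y_e^2]\le S^{2+o(1)}.\tag{27}$$

*Proof.* Put $a=n_J/\Lambda$. By (F1), it suffices to bound $\sum_e\mathbb E[W^{r-2}Y_e^2]$ in two cases:

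- $W=W_N$ with any $N\ge2n^2$, $r=q_0$ and $q=p-1/S$;
- $W=W_{a,N}$ with $N=2n^2$ and $r=q=p$.

In both cases $\sum_e\mathbb EY_e^q\le S^C$ and $W^{r-2}Y_e^2\le Y_e^q(S+W^{-1}1_{W<1/S})$. By (F4), we may therefore discard three kinds of events at negligible cost:

- decreasing events of negligible probability;
- the events $Y_e\le\xi_eW/\Lambda$;
- events $Y_e\le2Y'_e$, where $\sum_e\mathbb EY_e'^q$ is negligible.

**Step 1: a contact forces survival.** Let $V_j$ and $V'_j$ be the forward and backward partition functions of length $n_j$ from $e$. Put
$$\mathcal S_e=\{V_jV'_j\ge e^{(1-\delta)s_j}\text{ for all }j\le J\}.$$
Apply Lemma 10(a), at scale $s_j$ and with $m=n_j$, on both sides of $e$. By (4) and Lemma 1, the terms containing $\mathcal E$ are errors of the third kind. Each remaining term is at most
$$\xi_e\,e^{o(s_j)}V_jV'_j\,n_j^{-d}\sum_{z',z}F(z')F'(z).$$
Here $F(z')$ is the weight of the paths arriving at $(t-m_{i'},z')$, and $F'(z)$ is the weight of those leaving $(t+m_i,z)$. The sums run over the supports of $\pi_{i'}$ and $\pi_i$, centred at $x$.

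By Lemma 10(b), outside a decreasing event of negligible probability,
$$W\ge e^{-o(s_j)}n_j^{-d/2}\sum_{z',z}F(z')F'(z).$$
If $\mathcal S_e$ fails at $j$, the remaining terms thus total at most $\xi_ee^{-\delta s_j/2}W$. We may restrict the sum to $\mathcal S_e$.

**Step 2: the weight of survival.** We claim that
$$\mathbb E[(V_JV'_J)^p;\mathcal S_e]\le S^{1+\eta+C\delta+o(1)}.\tag{28}$$
Insert a thin gap after each $n_j$, on both sides. Outside a set of negligible weight, this changes each $V_j$ and $V'_j$ by a factor of at most $2$. Replace the indicator by
$$\prod_j\psi\big(\log(V_jV'_j)-(1-2\delta)s_j\big),\qquad\psi(x)=(1+e^{-x/\sqrt{s_0}})^{-1}.$$
This product is $1-o(1)$ on $\mathcal S_e$. It is negligible if some $\log(V_jV'_j)$ is below $(1-3\delta)s_j$.

Since $J=O(\log S)$, every function $u^p\prod_j\psi(\log u+c_j)$ is convex in $u$. By (F2), working from the last scale to the first, we obtain an upper bound by replacing each ratio $V_j/V_{j-1}$ with an independent copy of $W_{n_{j-1}/\Lambda,n_j}$. The same applies to $V'$.

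After tilting, apply Lemma 9 with $\theta=-3\delta$ and $\zeta_0=\log_+(V_0V'_0)+10s_0$. The mean of $\zeta_0$ is $O(s_0)$ by (25). The normalizing constant is $S^{2+o(1)}$ by (26). This proves (28).

**Step 3: the sum over sites.** Consider the first case. By (F4), conditionally on the disorder up to $n_J$, we may assume $W\ge\lambda W_{n_J}$. Then
$$W^{q_0-2}Y_e^2\lesssim\lambda^{-2}W_{n_J}^{q_0}\Phi(Y_e/W_{n_J}),\qquad\Phi(y)=y^2(1+y)^{q_0-2}.$$
The function $\Phi$ is convex.

Let $t\in(T,2T]$ with $T$ dyadic, and put $b=T/\Lambda$. In $Y_e$ insert thin gaps of length $a$ after $n_J$, before $t-n_J$ and after $t+n_J$. Insert gaps of length $b$ after $T/4$ and before $t-T/4$. The errors are of the third kind. The middle piece is
$$g_t=P_bK_{t-T/2-2b}P_b\delta_0 .$$
Apply (F2) to each outer piece. The sum over $x$ is then at most
$$C\lambda^{-2}\sum_z\mathbb E\big[\Phi\big(\xi_eV_JV'_JU_1U_2U_3\,g_t(z)\big);\mathcal S_e\big],$$
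where the $U_i$ are independent copies of $W_{a,N}$. Their $q$-th moments are bounded by (22). In view of (28), it remains to prove that for every $y>0$,
$$\sum_{n<t\le n^2}\sum_z\mathbb E\Phi(yg_t(z))\le(\log S)^Cy^q.\tag{29}$$

Fix $T$, let $u_i=K_iP_b\delta_0$, and let $\tau$ be the first $i$ with $|u_i|_1>2$. After $\tau$, use $\Phi(v)\le v^q$. For $i\le\tau+2b$ we have $|P_bu_i|_q^q\lesssim|u_i|_1^q/b$. For later $i$, insert a thin gap after $\tau+b$ and use (24). By (F5) and (21), these times contribute at most
$$Cy^q\log\Lambda\ \mathbb E[|u_{\tau+2b}|_1^q;\tau\le2T]\lesssim y^q(\log\Lambda)^2/S .$$
There are $O(S)$ values of $T$, so this part satisfies (29).

The times before $\tau$ contribute at most $Cy^q$, by (24). There we also have $|g_t|_1\le2$ and $g_t\lesssim b^{-d/2}$. This gives the second bound $C\Lambda y^q\min(v^{2-q},v^{q_0-q})$, with $v=yb^{-d/2}$. The smaller of the two bounds sums over dyadic $T$ to $O(y^q\log\Lambda)$. This proves (29).

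In the second case, make the same decomposition with $\Phi(y)=y^p$ and without the factor $W_{n_J}$. By (24), the analogue of (29) has right side $CSy^p$. Finally let $\eta,\delta\to0$. ∎

### C. Lower bound

Write $\mu=\beta_c^2-\beta^2$.

**Proposition 12.** *For every $\gamma>0$ there is $C_\gamma$ such that, for large $S$, if $0\le\mu\le S^{-2-\gamma}$ and $N\ge e^{C_\gamma S}$, then $\mathbb E[W_N\langle L\rangle]\ge S^{1-\gamma}$ at $\beta$.*

*Proof.* **Step 1: stability.** Let $S^\eta/10\le s(m)\le S$ and $m'\le m^2$. By (3), (F1) and (27), lowering $\beta_c$ to $\beta$ changes $\rho(m,m')$ by at most $\mu S^{2+o(1)}\to0$. By the uniform convexity of $L^p$, it changes $W_{m,m'}$ by $o(1)$ in $L^p$. So (26) and the limit laws of Proposition 8 hold at $\beta$.

**Step 2: a block containing a contact.** Let $N_0=n_0^{1/3}$. Switch on only the block $(0,2N_0]\times[-6N_0,6N_0]^d$. Let $M$ be the mass at time $2N_0$ started from all even sites of $[-8N_0,8N_0]^d$. This counts every path of that parity which meets the block. Let $M_e$ be the part passing through $e$.

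Put $h=11s_0$. Step 1 for $W_{\sqrt{N_0},N_0}$, together with (F1) and (7), gives $J_{N_0}(h)\ge s_0^{-C}$ at $\beta$. Our $M$ dominates the block mass of Section III B. It is at most a conditional expectation of a sum of boundedly many copies of that mass. By (8), heights above $e^S$ therefore contribute only $O(1/S)$. For small $\eta$,
$$\mathbb E[M^p;e^h<M<e^S]\ge N_0^{d+1}s_0^{-C}.$$

Apply the Gaussian Poincaré inequality to $M^{p/2}g(\log M)$, where $g$ is a Lipschitz cutoff of $[h,S]$. This function vanishes with probability above $1/2$. We get
$$\mathbb E[M^p\Gamma]\ge N_0^{d+1}s_0^{-C},\qquad\Gamma=1\{e^{h-1}<M<e^{S+1}\}\sum_{e\in\text{block}}(M_e/M)^2.\tag{30}$$

**Step 3: surrounding boxes.** For $1\le j\le J$, also switch on two boxes of radius $\sqrt{n_j}\Lambda^{1/4}$. They occupy the time distances $(n_{j-1}\Lambda,n_j]$ after and before the block.

Let $U_j$ be the partition function from the centre of the block's final face, with only the $j$-th forward box switched on. Restrict it to paths that stay within that radius, and lie within $\sqrt{n_{j-1}\Lambda}\log S$ when the box begins. Define $U'_j$ backwards in the same way. These variables are independent, and each is negligibly close in $L^p$ to a copy of $W_{n_{j-1}\Lambda,n_j}$. Put $\mathcal U_j=\prod_{i\le j}U_iU'_i$ and $\mathcal U=\mathcal U_J$.

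By the local central limit theorem, the forward partition function from any endpoint of a path counted in $M$ is at least $\frac12\prod_jU_j$. By Lemma 3(a), it differs negligibly from $\prod_jU_j$ in $L^p$. The same holds backwards.

Consider the measure $Q=\Gamma(M\mathcal U)^p\,d\mathbb P$, restricted to $e^{-\delta^2s_j/2}\le U_j,U'_j\le e^{Ds_j}$. Choose the constant $D$ large, depending on $\delta$. By (26) and (30), its total mass satisfies
$$|Q|\ge N_0^{d+1}S^{2-C\eta-C\delta}.$$
By Lemma 9, a fraction at least $S^{-1-C\delta}$ of this mass lies on
$$\mathcal S=\{M\mathcal U_j\ge e^{(1+2\delta)s_j}\text{ for all }j\le J\}.$$

**Step 4: the paths through the block dominate.** Start with unit mass on the whole parity class, before the earliest box. Let $T_0$ be the weight of the paths that meet the block. For $j\ge1$, let $T_j$ be the weight of those that meet a $j$-th box but avoid the block and all smaller boxes. By Step 3, the event $T_0>2M\mathcal U$ carries a negligible fraction of $Q$.

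For $j\ge1$, decompose $T_j$ according to the position at time $0$ and the first point of the box reached from there. No disorder is collected on the way. Minkowski's inequality gives $\|T_j\|_p\le S^C\Lambda^{d/4}e^{s_j}$. Moreover $T_j$ is independent of $(M,\Gamma,\mathcal U_{j-1})$. Hence
$$Q(\mathcal S,\ T_j>M\mathcal U/J)\le J^p\,\mathbb ET_j^p\ \mathbb E\big[\Gamma;\ M\mathcal U_{j-1}\ge e^{(1+2\delta)s_{j-1}}\big].$$
By Markov's inequality this is a negligible fraction of $|Q|$. So $\mathcal S'=\mathcal S\cap\{\sum_jT_j\le3M\mathcal U\}$ satisfies
$$Q(\mathcal S')\ge N_0^{d+1}S^{1-C\eta-C\delta}.$$

**Step 5: the sum over blocks.** Place disjoint blocks at the points $(t,x)\in4N_0\mathbb Z\times14N_0\mathbb Z^d$ with $n_J\Lambda\le t\le N/2$ and $|x|\le\sqrt t$. By (F1), the contribution of one block to $\sum_e\mathbb E[Y_e^2/W_N]$ decreases if everything except that block and its boxes is switched off. In that environment,
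$$Y_e\gtrsim t^{-d/2}M_e\,\mathcal U,\qquad W_N\le1+Ct^{-d/2}\sum_jT_j .$$
On $\mathcal S'$, each block with $M\mathcal U\le t^{d/2}\le2M\mathcal U$ thus contributes at least $c\Gamma$. There are at least $cN_0^{-d-1}(M\mathcal U)^p$ such blocks, since $M\mathcal U\le e^{O(S)}$ on the support of $Q$. The total is at least $cN_0^{-d-1}Q(\mathcal S')$. Take $\eta$ and $\delta$ small. ∎

### D. Proof of Theorem 2

By (11) and (22), at $\beta_c$,
$$\mathbb EW_\infty^{q_0}-\mathbb EW_n^{q_0}\le s(n)^{-1+o(1)}.\tag{31}$$
Integrate (3) over the variance of the disorder after time $n$, from $\beta^2$ to $\beta_c^2$, and use (F1). This shows that the contacts after time $n$ contribute at most $s(n)^{-1+o(1)}/\mu$ to $\mathbb E[W_N^{q_0}\langle L\rangle]$ at $\beta$.

Together with (27), the times in $(n,n^2]$, with $S=s(n)$, contribute at most
$$S^{o(1)}\min\{S,\ 1/(\mu S)\},$$
and nothing if $n\ge N$. The same bound holds for $\chi_N(\beta)$ up to a negligible term. Indeed, with $q=p-1/S$,
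$$W^{-2}Y_e^2\le\lambda^{-q_0}W^{q_0-2}Y_e^2+Y_e^qW^{-q}1_{W<\lambda},$$
and (F4) applies to the last term. Summing over dyadic $S$ bounds both $\chi_N(\beta)$ and $\mathbb E[W_N^{q_0}\langle L\rangle]$ by $\Sigma^{1+o(1)}$.

Proposition 12 gives $\mathbb E[W_N\langle L\rangle]\ge\Sigma^{1-o(1)}$. The lower bound on $\chi_N$ follows from Hölder's inequality,
$$\mathbb E[W_N\langle L\rangle]\le\chi_N(\beta)^{1-1/q_0}\,\mathbb E[W_N^{q_0}\langle L\rangle]^{1/q_0}.$$

Since $W_\infty>0$, the law of the first $n$ steps of the polymer converges almost surely as $N\to\infty$. For $\mu>0$, the contribution of later contacts tends to $0$ with $n$, uniformly in $N$. So $\lim_N\chi_N(\beta)$ exists. ∎

## VI. OVERLAP DISTRIBUTION AT CRITICALITY

We prove Theorem 1. Couple the temperatures as in (F1). Let $W^{(\mu)}$ and $\langle\cdot\rangle_\mu$ refer to variance $\beta_c^2-\mu$, and let $\mathcal H_\mu$ be the $\sigma$-field of the corresponding Brownian motions up to that time. Unmarked quantities are at $\beta_c$. For any function $F$ of two paths,
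$$\mathbb E\big[W^2\langle Fe^{-\mu L}\rangle\mid\mathcal H_\mu\big]=(W^{(\mu)})^2\langle F\rangle_\mu.\tag{32}$$

### A. Upper bound

Let $L'$ count the contacts after time $n$. Condition on the disorder up to $n$, and lower the variance only afterwards. Let $Z_\mu$ be the resulting value of $W_N/W_n$. By (3) and (32), conditionally,
$$v:=\mathbb EZ_0^{q_0}-1=\frac{q_0(q_0-1)}2\int_0^{\beta_c^2}\mathbb E\big[Z_\mu^{q_0-2}Z_0^2\langle L'e^{-\mu L'}\rangle\big]\,d\mu .$$
On the event $\sup_\mu|Z_\mu-1|\le\frac12$, the integral over $\mu$ is at least $c\langle1_{L'\ge1}\rangle$. The complementary event is controlled by (F5). Therefore $\mathbb E[Z_0^{q_0}\langle1_{L'\ge1}\rangle]\lesssim v$. Multiply by $W_n^{q_0}$ and use (31):
$$\mathbb E[W_N^{q_0}\langle1_{L'\ge1}\rangle]\le s(n)^{-1+o(1)}.\tag{33}$$

By (27), the contacts up to time $n$ have weighted mean at most $s(n)^{1+o(1)}$. Choose $s(n)=\sqrt\ell$ and apply Markov's inequality:
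$$\mathbb E[W_N^{q_0}\langle1_{L>\ell}\rangle]\le\ell^{-1/2+o(1)}.\tag{34}$$
By (6), the factor $W_N^{q_0}$ can be removed from (33) and (34). This gives the upper bound. It also gives the convergence of the law of $L$, since the first $n$ steps converge and later contacts are uniformly unlikely.

### B. Lower bound

Let $\mu\to0$ with $\log N\ge\mu^{-1/2}$. Under $\widetilde{\mathbb P}$, sample the disorder with density $W_N$ and then one polymer $X$. By (3), (F1) and Proposition 12,
$$\widetilde{\mathbb E}\log\big(W_N/W_N^{(\mu)}\big)\ge\tfrac\mu2\,\mathbb E[W_N^{(\mu)}\langle L\rangle_\mu]\ge\mu^{1/2+o(1)}.$$
Let $\Theta=-\log\langle e^{-\mu L(X,X')}\rangle$, where the average is over $X'$ only. By (32), $W_Ne^{-\Theta}/W_N^{(\mu)}$ has mean $1$ under $\widetilde{\mathbb P}$. Jensen's inequality gives $\widetilde{\mathbb E}\Theta\ge\mu^{1/2+o(1)}$.

The variable $\Theta$ has an exponential tail, uniformly in $N$ and $\mu$. First, $\widetilde{\mathbb P}(W_N>e^x)\lesssim e^{-(q_0-1)x}$. Second, under $\widetilde{\mathbb P}$ the disorder is standard Gaussian shifted by $\beta_c$ along $X$. So $W_Ne^{-\Theta}$ is at least the unshifted partition function, to which (6) applies.

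Since $\Theta\le(1+\Theta)(1-e^{-\Theta})$, we obtain
$$\widetilde{\mathbb E}\Theta\le C\log(1/\mu)\,\mathbb E[W_N\langle\mu L\wedge1\rangle]+\mu .$$
Thus $\mathbb E[W_N\langle\mu L\wedge1\rangle]\ge\mu^{1/2+o(1)}$. By (34), the same expression with $W_N^{q_0}$ is at most $\mu^{1/2-o(1)}$. Hölder's inequality and the upper bound already proved now give
$$\mu^{1/2+o(1)}\le\mathbb E\langle\mu L\wedge1\rangle\le\mu\,\ell^{1/2+o(1)}+\overline P_N(L>\ell).$$
Take $\mu=\ell^{-1-\eta/4}$, which is admissible when $\ell\le(\log N)^{2-\eta}$. The first term on the right is then of smaller order than the left side. Theorem 1 follows. ∎

## VII. CONCLUSION

For Gaussian disorder in every dimension $d\ge3$, the critical overlap has the tail exponent $1/2$ that corresponds to the law proposed in [1] for the Cayley tree. The exponent does not depend on $d$, although the tail exponent $1+2/d$ of the partition function does.

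The two geometries differ at finite size. The scaling form of [1] implies a mean overlap of order $N^{1/2}$ on the tree, whereas on the lattice it is $(\log N)^{1+o(1)}$. On the high-temperature side, the lattice mean overlap diverges with exponent $1/2$.

The results concern exponents and cumulative tails for $\beta\le\beta_c$. We have not obtained the prefactors, the pointwise law $\ell^{-3/2}$, or the case of non-Gaussian disorder.

## APPENDIX: THE DERRIDA–RETAUX EQUATION

**Lemma.** *Let $(r_t)$ solve (16) on an interval with left end $t_0$. Put $G_t=r_t([0,\infty))$ and $A_t=\int a\,dr_t$, and let $R>0$ solve $R'=-GR$. Suppose that $A_t\le C$ and that $R$ is convex. Then $(2A_t-1)R_t^2$ is constant, and $G_t\le C_0/(t-t_0)$ almost everywhere, with $C_0$ depending only on $C$.*

*Proof.* Taking $f=a$ in (16) gives $A'=(2A-1)G$, which is the first claim.

Fix a point $T$ where $R$ is differentiable and $G_T>0$. Multiplying $t$ and $a$ by $G_T$ and dividing $r$ by $G_T$ preserves both (16) and $A$. So we may assume $G_T=R_T=1$, and we must bound $T-t_0$. Convexity gives $R_{T-u}\ge1+u$. The first claim gives $|2A_t-1|\lesssim R_t^{-2}$.

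Use the time-dependent test function $(a-(T-t))_+$, after smoothing. Its time derivative cancels the transport term in (16), and it is superadditive in $a$. So $R_t^2\int(a-(T-t))_+\,dr_t$ is nondecreasing. It follows that
$$\int_{a>2u}a\,dr_t\lesssim R_t^{-2}\qquad(T-u\le t\le T).\tag{A1}$$

Now let $f(0)=0$ and $f'(a)=3\min(a,4u)^2$. The expression
$$f(a+b)-f(a)-f(b)-af'(b)-bf'(a)$$
vanishes when $a+b\le4u$. In general it is at least $-Cuab\,1\{\max(a,b)>2u\}$. Also $\int f'dr_t\lesssim u$. By (16) and (A1),
$$\frac d{dt}\Big(R_t^2\int f\,dr_t\Big)\ge R_t^2(2A_t-1)\int f'dr_t-Cu\ge-Cu .$$
Since $\int f\,dr_T\lesssim u^2$, we get $\int f\,dr_t\lesssim u^2/R_t^2$ at $t=T-u$.

For $u$ larger than a constant $u_0$, the bound on $2A_t-1$ and (A1) give $\int_{a\le4u}a\,dr_t\ge1/4$. Hölder's inequality yields $4^{-3}\le G_t^2\int f\,dr_t$, that is, $G_t\gtrsim R_t/u$. Hence
$$\frac d{du}\frac1{R_{T-u}}\le-\frac cu\qquad(u\ge u_0).$$
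Since $0<1/R_{T-u}\le1$, the range of $u$ is bounded by a constant. ∎
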